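# Reducing the number of ratios in the sum of linear ratios problem and in its separable relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a sum of $p$ linear ratios in a fixed number $n$ of variables, the separable Charnes–Cooper relaxation solves $p$ linear programs at each node. We ask how many reweighted ratios are needed to reproduce the objective, or the relaxation on all rectangles at once, within $\epsilon\Gamma$. Here $\Gamma$ is the sum of the ranges of the ratios. The denominators are only assumed positive on the feasible polytope, and no condition number enters the bounds. For the objective, the worst-case number is $\epsilon^{-1+o(1)}$ for $n\le3$ and $\epsilon^{-4/3+o(1)}$ for $n=5$. For other $n$ we give upper and lower exponents that do not meet. For the relaxation, $O(\epsilon^{-1}\log^8(1/\epsilon))$ ratios suffice when $n\le2$. When $n\ge4$, order $\epsilon^{-2}$ can be necessary with polynomially many constraints, and almost all $p$ ratios can be necessary with unrestrictedly many.

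**Keywords:** sum of linear ratios problem; separable relaxation; sparsification; discrepancy; lower bounds

**Mathematics Subject Classification:** 90C32, 90C26, 11K38

## 1. Introduction

Sums of linear ratios occur in finance, transportation and geometric optimization. In geometric models the variable is often a point of the plane or of space, while every input object contributes a ratio. The minimum-area hull problems of Arkin et al. [1] are an example. We consider

$$
\text{(SLRP):}\quad \min\ f(x)=\sum_{i=1}^p r_i(x),\qquad r_i(x)=\frac{d_i^\top x+c_i}{e_i^\top x+g_i},\qquad x\in\chi=\{x\in\mathbb R^n\mid Ax\le b\},
$$

where $\chi$ is a nonempty polytope given by $m$ inequalities and all denominators are positive on $\chi$. The dimension $n$ is fixed, and $p$ and $m$ are arbitrary.

Several methods address this regime. Carlsson and Shi [5] gave a linear relaxation algorithm for low dimension. Chen et al. [8] optimized all the individual ratios over a polygon in near-linear total time. Vigneron [20] gave approximation schemes for sums of algebraic functions, and stronger convex relaxations were developed in [4, 11]. Recently, Zheng et al. [22] used the Charnes–Cooper transformation [6] to split their relaxation on a rectangle $H$ into $p$ linear programs. Its value is

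$$
LB(H)=\sum_{i=1}^p\phi_i(H),\qquad \phi_i(H)=\min_{x\in H\cap\chi}r_i(x).
$$

These methods keep every ratio. It is natural to ask how many of the $p$ ratios, and of the $p$ linear programs, are needed.

Small reweighted subsums, or coresets, are usually obtained from discrepancy bounds [12, 16, 18]. Smoothness estimates for a ratio deteriorate as its denominator approaches zero. The only general bounds we know that avoid this treat the level sets as arbitrary halfspaces. Sampling then gives $O(\epsilon^{-2})$ terms, and the halfspace method of [14, 16] leads to the exponent $2n/(n+1)$.

In this paper we show that positivity of the denominators halves the dimension in this exponent. First, for every $\eta>0$, the objective can be reduced to $O(\epsilon^{-2h/(h+1)-\eta})$ ratios, where $h=\max\{1,\lfloor n/2\rfloor\}$. The error is $\epsilon$ times the sum of the ranges of the ratios, and the constant depends only on $n$ and $\eta$. Second, this exponent is optimal for $n=1,2,3,5$, even if entirely new ratios are allowed. Third, in the plane a single set of $O(\epsilon^{-1}\log^8(1/\epsilon))$ reweighted ratios reproduces $LB(H)$ for every $H$. Finally, from four variables on, $LB$ is strictly harder to reduce than $f$.

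The proofs borrow several ideas. These are halving [16], the use of Banaszczyk's theorem [2] for orthogonal ranges [15], the covering of one cell of an arrangement by few simplices [9, 13], and the random utility form of the logit model [17]. The lower bounds use Fourier and finite-difference arguments from discrepancy theory [7], and the squaring of linear forms as in [10].

Section 2 normalizes the problem and collects the tools. Section 3 constructs the reductions, Section 4 proves the lower bounds and compares the exponents, and Section 5 concludes.

## 2. Normalized problem and its reductions

Throughout, $0<\epsilon\le1/2$, $[p]=\{1,\dots,p\}$ and $\ell=\log(2p)$. The positive constants $C,c$ depend only on $n$, and on $\eta$ where it occurs. Rectangles are closed, axis-parallel and possibly degenerate. Put

$$
\gamma_i=\max_\chi r_i-\min_\chi r_i,\qquad \Gamma=\sum_{i=1}^p\gamma_i .
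$$

Thus $\Gamma$ is the distance between the upper and lower bounds that termwise optimization gives for $f$ on $\chi$.

**Definition 2.1.** *Let $w_0\in\mathbb R$ and $w_1,\dots,w_p\ge0$. These numbers form an $\epsilon$-reduction of the objective if*

$$
\Big|f(x)-w_0-\sum_{i=1}^pw_ir_i(x)\Big|\le\epsilon\Gamma\quad\text{for all }x\in\chi .
$$

*They form an $\epsilon$-reduction of the bound if*

$$
\Big|LB(H)-w_0-\sum_{i=1}^pw_i\phi_i(H)\Big|\le\epsilon\Gamma\quad\text{for all rectangles }H\text{ meeting }\chi .
$$

*The size of a reduction is the number of $i\ge1$ with $w_i\ne0$.*

Points are rectangles, so a reduction of the bound also reduces the objective. In either case, solving the reduced problem within $\epsilon\Gamma$ solves (SLRP) within $3\epsilon\Gamma$.

Ratios with $\gamma_i=0$ are absorbed in $w_0$. For the others, write

$$
q_i=\frac{r_i-\min_\chi r_i}{\gamma_i}=\frac{u_i}{u_i+v_i},
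$$

where $u_i,v_i$ are affine and $u_i+v_i$ is the denominator of $r_i$. Both $u_i$ and $v_i$ are nonconstant on $\chi$ and have minimum zero there. Let $q(x)$ and $q(H)$ be the vectors with entries $q_i(x)$ and $\min_{H\cap\chi}q_i$. The *restriction* of a vector to a set of indices sets its other entries to zero.

**Lemma 2.1.** *For any $p$ linear ratios with values in $[0,1]$ on $\chi$, there is $X\subset\chi$ with $|X|\le Cp^{2n}$ such that each $x\in\chi$ has some $x'\in X$ at which every ratio differs from its value at $x$ by at most $1/p$.*

*Proof.* Comparing each ratio with $0,1/p,\dots,1$ amounts to taking the signs of $p(p+1)$ affine functions. There are $O(p^{2n})$ sign vectors. Choose one point for each that occurs on $\chi$. □

A *dictionary* is a finite set $\mathcal D\subset[0,1]^p$. The *degree* of $i$ is the number of its vectors with nonzero $i$th entry. A vector has *cost at most $t$* if it lies in $t\operatorname{conv}(\mathcal D\cup\{0\})$.

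**Lemma 2.2.** *Let $\mathcal D$ have degrees at most $s\ge1$, and let $\mathcal R$ be a finite set of vectors of Euclidean norm at most $s'$. Put $M=|\mathcal D|+|\mathcal R|+2$. For every $\mu\in[0,1]^p$ there are signs $\sigma_i$ such that $|\sum_i\sigma_i\mu_iy_i|$ is at most*

- *$C\sqrt{s\log M}$ for $y\in\mathcal D$ and for the all-ones vector $y=\mathbf 1$;*
- *$Cs'\sqrt{\log M}$ for $y\in\mathcal R$.*

*Proof.* Banaszczyk's theorem [2] states that vectors of norm at most $1/5$ have a signed sum in any given closed convex set of standard Gaussian measure at least $1/2$. Add $\mathbf 1$ to $\mathcal D$. Apply the theorem to the vectors

$$
\frac{\mu_i}{10}\Big(\big(y_i/\sqrt{s}\big)_{y\in\mathcal D},\ \mathbf e_i\Big)\in\mathbb R^{\mathcal D}\times\mathbb R^p,
$$

where $\mathbf e$ denotes a coordinate vector. For the convex set, intersect the centered slabs of half-width $C\sqrt{\log M}$ with unit normals $(\mathbf e_y,0)$, $y\in\mathcal D$, and $(0,y/\|y\|)$, $0\ne y\in\mathcal R$. A union bound shows that this set has measure at least $1/2$. □

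The next lemma is the usual segment tree.

**Lemma 2.3.** *For $i\in[p]$, let $J_i\subset\mathbb R$ be a union of at most two intervals. There is a family of subsets of $[p]$ such that each index lies in at most $C\ell$ members, and each set $\{i\mid\tau\in J_i\}$ is a disjoint union of at most $C\ell$ members.*

*Proof.* The endpoints divide $\mathbb R$ into at most $8p+1$ points and open intervals. Make these the leaves of a balanced binary tree. Partition each $J_i$ into $O(\ell)$ ranges of nodes, and store $i$ at those nodes. For a given $\tau$, use the sets stored on the path to its leaf. □

**Lemma 2.4.** *Let $\mathcal Y$ be the set of all $q(x)$, or of all $q(H)$. Let $E(s)=Bs^\beta\log^a(2Ms)$, where $0\le\beta<1$, $a\ge0$ and $B,M\ge1$. Suppose that for every nonempty $I\subset[p]$ and $\mu\in[0,1]^I$ there are $I'\subset I$ with $|I'|\ge|I|/2$ and signs $\sigma_i$ such that*

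$$
\Big|\sum_{i\in I'}\sigma_i\mu_iy_i\Big|\le E(|I|)\qquad\text{for all }y\in\mathcal Y\cup\{\mathbf 1\}. \tag{2.1}
$$

*Then the objective, or the bound respectively, has an $\epsilon$-reduction of size at most $N$ whenever $C_{\beta,a}E(N)/N\le\epsilon$.*

*Proof.* Start with the weights $\omega_i=\gamma_i/\Gamma$. Suppose that $s>N$ weights are positive and that their sum is at most $2$. Let $I$ index the $\lceil s/2\rceil$ smallest positive weights. Each of them is at most $4/s$, so we may take $\mu_i=s\omega_i/4$.

Reversing all signs if necessary, assume that at least half of the signs in (2.1) are negative. Replace $\omega_i$ by $(1+\sigma_i)\omega_i$ for $i\in I'$. At least $s/8$ weights vanish, and $\omega^\top y$ changes by at most $4E(s)/s$ for every $y\in\mathcal Y\cup\{\mathbf 1\}$.

Repeat until at most $N$ weights are positive. The successive values of $s$ decrease geometrically, and for $s\ge N$,

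$$
E(s)/s\le C_{\beta,a}'(s/N)^{-(1-\beta)/2}E(N)/N .
$$

Hence the accumulated change is at most $\epsilon$ at every stage. Taking $y=\mathbf 1$ shows that the total weight does stay below $2$. Finally put $w_i=\Gamma\omega_i/\gamma_i$ and $w_0=\sum_i(1-w_i)\min_\chi r_i$. □

A subfamily of the ratios is again an instance on $\chi$. It therefore suffices to verify (2.1) for $I=[p]$ and all instances.

## 3. Construction of the reductions and its theoretical analysis

### 3.1. Ratios on a simplex

A *simplex* will mean the convex hull of $n+1$ points, not necessarily affinely independent. An index $i$ *conflicts* with a simplex if $u_i$ or $v_i$ is negative somewhere on it. The following lemma is the step that removes the condition number.

**Lemma 3.1.** *Suppose that no index of $I$ conflicts with the simplex $\Delta$. There is a dictionary supported on $I$, with degrees at most $C\ell^n$, in which the restriction of $q(x)$ to $I$ has cost at most $C\ell^n$ for every $x\in\Delta\cap\chi$.*

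*Proof.* Let $\Delta=\operatorname{conv}\{z_0,\dots,z_n\}$ and $x=\sum_j\lambda_jz_j$ with convex coefficients. For $i\in I$, put

$$
B_{ij}=(u_i+v_i)(z_j)\ge0,\qquad \theta_{ij}=u_i(z_j)/B_{ij}\in[0,1],
$$

with $\theta_{ij}=0$ if $B_{ij}=0$. Let $Z_0,\dots,Z_n$ be independent standard exponential variables, and set $\xi_j=\lambda_j/Z_j$.

For nonnegative $a_j$ that are not all zero, $a_j/Z_j$ is the strict maximum with probability $a_j/\sum_{j'}a_{j'}$. Since $\sum_jB_{ij}\lambda_j>0$, we obtain

$$
q_i(x)=\frac{\sum_j\theta_{ij}B_{ij}\lambda_j}{\sum_jB_{ij}\lambda_j}
=\mathbb E\sum_{j=0}^n\theta_{ij}\prod_{j'\ne j}1\big[B_{ij}\xi_j>B_{ij'}\xi_{j'}\big]. \tag{3.1}
$$

The $j$th term vanishes if $\xi_j=0$. Otherwise its factor $j'$ says that $\xi_{j'}/\xi_j$ lies in the interval $\{\tau\ge0\mid B_{ij'}\tau<B_{ij}\}$. Apply Lemma 2.3 to these intervals, once for each ordered pair $(j,j')$.

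For each $j$, put into the dictionary the restrictions of $(\theta_{ij})_{i\in I}$ to all intersections of $n$ sets, one from each family $(j,j')$. The degrees are $O(\ell^n)$. For every $\xi$, the vector under the expectation in (3.1) is a sum of $O(\ell^n)$ dictionary vectors. The vectors of a given cost form a closed convex set, so the expectation has the same cost bound. □

### 3.2. Covering trees

A *covering tree* is a finite rooted tree in which every node $\nu$ other than the root carries a simplex $\Delta_\nu$. We require that every $x\in\chi$ lie in all the simplices of some path from the root to a leaf.

Set $K(\text{root})=[p]$. If $\nu$ has parent $\nu^-$, let $K(\nu)$ consist of the indices in $K(\nu^-)$ that conflict with $\Delta_\nu$. The *load* of $i$ is the number of nodes $\nu$ with $i\in K(\nu^-)$.

**Lemma 3.2.** *A covering tree of depth $J$ yields a dictionary in which the degree of each index is at most $C\ell^n$ times its load. For every $x\in\chi$, the vector $q(x)$ is the sum of a vector of cost at most $CJ\ell^n$ and the restriction of $q(x)$ to $K(\nu)$, for some leaf $\nu$.*

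*Proof.* Unite the dictionaries given by Lemma 3.1 for the simplices $\Delta_\nu$ and the sets $K(\nu^-)\setminus K(\nu)$. Along the path of $x$, these sets and the set at the leaf partition $[p]$. □

**Lemma 3.3.** *Let $h=\max\{1,\lfloor n/2\rfloor\}$, $K\subset[p]$ and $\rho\ge1$. Then $\chi$ is covered by at most $C(\rho\ell)^h$ simplices, each conflicting with at most $|K|/\rho$ indices of $K$.*

*Proof.* We may assume $K\neq\emptyset$. For $z\in\mathbb R^n$, let $V(z)$ be the set of $i\in K$ with $u_i(z)<0$ or $v_i(z)<0$. There are $O(p^n)$ distinct sets $V(z)$. By a union bound, some sample of $s=O(\rho\ell)$ indices meets all those with more than $|K|/((n+1)\rho)$ elements.

Intersect a large simplex containing $\chi$ with the halfspaces $u_i\ge0$ and $v_i\ge0$ of the sampled indices. The resulting polytope $P$ contains $\chi$ and has $O(s)$ facets. By the upper bound theorem for flags [3], its barycentric subdivision has $O(s^h)$ simplices.

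For $z\in P$, the set $V(z)$ misses the sample and so has at most $|K|/((n+1)\rho)$ elements. An index conflicting with a simplex belongs to $V(z)$ for one of its vertices $z$. □

### 3.3. Reduction of the objective

**Theorem 3.1.** *Let $h=\max\{1,\lfloor n/2\rfloor\}$ and $\eta>0$. Every instance of (SLRP) has an $\epsilon$-reduction of the objective of size at most*

$$
C\,\epsilon^{-\frac{2h}{h+1}-\eta},
$$

*where $C$ depends only on $n$ and $\eta$.*

*Proof.* Fix an integer $J\ge4$, to be chosen in terms of $\eta$, and put $\rho=p^{1/(hJ)}$. Build a tree of depth $J$ by applying Lemma 3.3 to $K(\nu)$ at every node of smaller depth. The children of each such node cover $\chi$, so this is a covering tree.

There are at most $(C\rho^h\ell^h)^j$ nodes at depth $j$, each with $|K(\nu)|\le p\rho^{-j}$. The sum of all loads is therefore at most

$$
\sum_{j=1}^J(C\rho^h\ell^h)^j\,p\rho^{1-j}\le p\Lambda,\qquad \Lambda=C\ell^{hJ}\rho\,p^{1-1/h}.
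$$

Let $I'$ be the set of indices of load at most $2\Lambda$. Then $|I'|\ge p/2$. Restrict the dictionary of Lemma 3.2 to $I'$, so that its degrees are at most $C\ell^n\Lambda$.

Let $\mathcal R$ consist of the restrictions of $q(x')$ to $K(\nu)\cap I'$, where $\nu$ is a leaf and $x'$ is in the set $X$ of Lemma 2.1. These vectors have norm at most $p^{1/2-1/(2h)}$. The dictionary and $\mathcal R$ have at most $(2p)^C$ members.

Choose signs by Lemma 2.2. Replacing $x$ by $x'$ in the leaf term changes the signed sum by at most $1$. Hence, for every $x\in\chi$,

$$
\Big|\sum_{i\in I'}\sigma_i\mu_iq_i(x)\Big|
\le C\ell^n\sqrt{\ell^{n+1}\Lambda}+C\sqrt{\ell\,p^{1-1/h}}+1\le Cp^\beta,
\qquad \beta=\frac12-\frac1{2h}+\frac1J .
$$

The same bound holds for $\mathbf 1$. Lemma 2.4 gives size $O(\epsilon^{-1/(1-\beta)})$, and $1/(1-\beta)\to2h/(h+1)$ as $J\to\infty$. □

**Remark 3.1.** *The proof never uses the inequalities defining $\chi$. Theorem 3.1 holds for every compact convex feasible set, with the same constant.*

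### 3.4. Reduction of the bound in the plane

**Lemma 3.4.** *For $n=2$ there is a covering tree whose depth and loads are $O(\ell)$, with $K(\nu)=\emptyset$ at every leaf.*

*Proof.* Mark the four axis directions and the outer normals of the $2p$ supporting halfplanes $u_i\ge0$, $v_i\ge0$. For each marked direction $\alpha$, let $L_\alpha$ be the supporting line of $\chi$ and choose $z_\alpha\in L_\alpha\cap\chi$. For marked directions with $0<\alpha'-\alpha\le\pi/2$, put

$$
y_{\alpha\alpha'}=L_\alpha\cap L_{\alpha'},\qquad T_{\alpha\alpha'}=\operatorname{conv}\{z_\alpha,y_{\alpha\alpha'},z_{\alpha'}\}.
$$

If $t_\alpha$ is the counterclockwise unit tangent, then $y_{\alpha\alpha'}=z_\alpha+st_\alpha=z_{\alpha'}-s't_{\alpha'}$ with $s,s'\ge0$. So a supporting halfplane can exclude $y_{\alpha\alpha'}$ only if its normal has positive product with $t_\alpha$ and negative product with $t_{\alpha'}$. That is, the normal must lie in the open arc $(\alpha,\alpha')$.

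The bounding rectangle of $\chi$ is the union of four triangles $T_{\alpha\alpha'}$, for consecutive axis directions, and two triangles spanned by the four contact points. These are the children of the root.

If the open arc of a node $T_{\alpha\alpha'}$ contains marked directions, let $\theta$ be a median one. Give the node the children

$$
T_{\alpha\theta},\qquad T_{\theta\alpha'},\qquad \operatorname{conv}\{z_\alpha,z_\theta,z_{\alpha'}\}.
$$

They cover $T_{\alpha\alpha'}\cap\chi$. Indeed, this set lies in the quadrilateral $z_\alpha y_{\alpha\theta}y_{\theta\alpha'}z_{\alpha'}$, and $z_\theta$ lies on its side $y_{\alpha\theta}y_{\theta\alpha'}$.

Every leaf either lies in $\chi$ or has no marked direction in its open arc, so it has no conflicts. The depth is $O(\ell)$. The open arcs at one depth are disjoint, so each index lies in at most two sets $K(\nu)$ per depth. Hence the loads are $O(\ell)$. □

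**Theorem 3.2.** *If $n\le2$, every instance of (SLRP) has an $\epsilon$-reduction of the bound of size at most $C\epsilon^{-1}\log^8(2/\epsilon)$, with an absolute constant $C$.*

*Proof.* Regard $\chi$ as a subset of $\mathbb R^2$. By Lemmas 3.2 and 3.4, there is a dictionary $\mathcal D$ with degrees $O(\ell^3)$ in which every $q(x)$ has cost $O(\ell^3)$. We construct one with degrees $O(\ell^5)$ in which every $q(H)$ has cost $O(\ell^5)$.

If $\chi$ is a segment, split the indices according to whether $q_i$ increases or decreases along it. On each class, $q(H)$ agrees with $q$ at one endpoint of $H\cap\chi$, so it suffices to restrict $\mathcal D$ to the two classes.

Now let $\chi$ have interior points. Enlarging $H$ slightly and passing to the limit, we may assume that $P=H\cap\chi$ also has interior points.

For each $i$, order the points lexicographically by $(q_i(x),x_1,x_2)$. This order is strictly monotone along segments. A vertex $y$ of a convex polygon in $\chi$ is its least point exactly when the order increases along both edges leaving $y$. This holds because $q_i(x)-q_i(y)$ has the sign of a linear function of $x-y$, and lexicographically positive vectors form a convex cone.

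If the least point of $P$ is interior to $H$, it minimizes $q_i$ on $\chi$, and its value is zero. At most eight vertices of $P$ lie on $\partial H$. Therefore

$$
q_i(H)=\sum_{y}q_i(y)\,1[i\in S_y]\,1[i\in S_y'], \tag{3.2}
$$

where $y$ runs over those vertices. Here $S_y$ and $S_y'$ contain the indices whose order increases along the first and the second edge leaving $y$.

Each edge is horizontal, vertical or part of an edge of $\chi$. We describe the corresponding index sets.

- On a horizontal line, the sign of $\partial_1q_i$ is that of $v_i\partial_1u_i-u_i\partial_1v_i$. This is an affine function of $x_2$ alone. For either orientation, the heights at which the order increases thus form an interval.
- The same holds for vertical lines, with $x_1$ as the parameter.
- Number the edges of $\chi$ cyclically. The order has only one local minimum on $\partial\chi$. For either orientation, the edges on which it increases form a cyclic interval, hence at most two ordinary intervals.

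So every set $S_y$ or $S'_y$ comes from one of six fixed systems to which Lemma 2.3 applies. Let $\mathcal S$ be the union of the six resulting families. Restrict the vectors of $\mathcal D$ to all sets $S\cap S'$ with $S,S'\in\mathcal S$. The new degrees are $O(\ell^5)$, and by (3.2) the cost of $q(H)$ is $O(\ell^5)$.

The new dictionary has $O(p\ell^5)$ nonzero vectors. Lemma 2.2 gives (2.1) with $I'=[p]$ and $E(p)=C\ell^5\sqrt{\ell^5\cdot\ell}=C\ell^8$. Lemma 2.4 completes the proof. □

### 3.5. Reduction of the bound in any dimension

We record the sampling rate, because Section 4 shows that it is nearly optimal for $n\ge4$.

**Theorem 3.3.** *Every instance of (SLRP) has an $\epsilon$-reduction of the bound of size at most $C\epsilon^{-2}\log(2m/\epsilon)$.*

*Proof.* The inequality $q_i(H)\le j/p$ expresses the feasibility of $m+2n+1$ linear inequalities. Their normals do not depend on $H$, and their right-hand sides are affine in the $2n$ endpoints of $H$. By Farkas' lemma, feasibility is decided by the extreme nonnegative dependencies among the normals. Each of these is determined up to scaling by its support, which has at most $n+1$ elements.

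For all $i$ and $0\le j\le p$, the answers are thus determined by the signs of $O(p^2m^{n+1})$ affine functions on $\mathbb R^{2n}$. Hence $(2mp)^C$ vectors in $[0,1]^p$ approximate every $q(H)$ within $1/p$ in each entry. Take them as $\mathcal R$ in Lemma 2.2, and apply Lemma 2.4 with $E(p)=C\sqrt{p\log(2mp)}$. □

## 4. Lower bounds and comparisons

An example in fewer variables extends to more variables by taking the product of $\chi$ with a cube. We may therefore work in the smallest dimension stated.

### 4.1. The objective

**Lemma 4.1.** *Let $X\subset\mathbb R^n$ be finite, let $\tau\ge1/4$, and let $\mathcal F$ be a family of functions $X\to[0,p]$, any two of which differ by more than $3\tau$ somewhere. Suppose that each is within $\tau$ of a constant plus $N$ linear ratios with denominators positive on $X$, where $1\le N\le p$. Then $\log|\mathcal F|\le CN\log(2p|X|)$.*

*Proof.* Two approximants differ by more than $\tau$ at some point. They are therefore distinguished by the signs of $g(x)-t$, where $g$ is the approximant, $x\in X$, and $t$ runs over the $O(p)$ multiples of $\tau$ in $[-\tau,p+\tau]$.

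After clearing denominators, these are the signs of $O(p|X|)$ polynomials of degree at most $N+1$ in the $(2n+2)N+1$ coefficients of $g$. By [19, 21], $M$ real polynomials of degree at most $D$ in $s$ variables have at most $(CDM)^s$ sign vectors. □

**Theorem 4.1.** *Let $k$ be a positive integer with $k=1$ or $k(k+3)/2\le n$. For all sufficiently small $\epsilon$ there is an instance of (SLRP) in $n$ variables with the following property. If a constant plus $N$ arbitrary linear ratios, with denominators positive on $\chi$, is within $\epsilon\Gamma$ of $f$ on $\chi$, then*

$$
N\ge \frac{c\,\epsilon^{-2k/(k+1)}}{\log(1/\epsilon)} .
$$

*Proof.* We construct $p$ ratios with values in $[0,1]$ and apply Lemma 4.1 to their subsums. Every subsum has $\Gamma\le p$.

*Case $k=1$.* Put $p=\lfloor1/(4\epsilon)\rfloor$, $M=8p$, $\chi=[M,M^{2p+1}]$ and $r_i(x)=x/(x+M^{2i})$. Let $X=\{M^{2j+1}\mid0\le j\le p\}$. Then $r_i(M^{2j+1})$ is within $1/M$ of $1[i\le j]$. Taking $j$ to be the first index at which two subsums differ shows that they differ by at least $7/8$ on $X$. Lemma 4.1 with $\tau=1/4$ shows that one of the $2^p$ subsums requires $N\ge cp/\log p$.

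*Case $k\ge2$.* Let $L$ be a large integer and $p=L^k$. For $z\in\{1,\dots,L\}^k$, put $\hat z=(z,-1)$. The variable is a symmetric matrix $Y$ of order $k+1$ with $Y_{11}+\dots+Y_{kk}=1$. These matrices form an affine space of dimension $k(k+3)/2$. Define

$$
\chi=\big\{Y\ \big|\ \hat z^\top Y\hat z\ge0\text{ for all }z,\ \ |Y_{jj'}|\le(2kL+1)^2\big\},
\qquad r_z(Y)=\frac1{1+\hat z^\top Y\hat z}.
$$

For a unit vector $a\in\mathbb R^k$ and $|t|\le2kL+1$, the matrix $(a,t)(a,t)^\top$ lies in $\chi$. At this matrix, $r_z=\kappa(t-a^\top z)$ with $\kappa(t)=1/(1+t^2)$.

We claim that every $\zeta\in\{-1,0,1\}^p$ with at least $p/4$ nonzero entries satisfies

$$
W:=\max_\chi\Big|\sum_z\zeta_zr_z\Big|\ge c\sqrt{p/L}. \tag{4.1}
$$

Let $\psi$ be the $k$th forward difference of $\kappa$ with step $1/(2k)$. Then $|\psi(t)|\le C|t|^{-k-2}$ for $|t|\ge1$. Its Fourier transform is

$$
\hat\psi(s)=\pi e^{-|s|}\big(e^{\mathrm is/(2k)}-1\big)^k,
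$$

which is nonzero for $0<s<4\pi k$. Put

$$
G(a,t)=\sum_z\zeta_z\psi(t-a^\top z),\qquad S(\xi)=\sum_z\zeta_ze^{-\mathrm i\xi^\top z}.
$$

On the period cube $Q=[1,1+2\pi]^k$ we have $1\le\|\xi\|\le8\sqrt k<4\pi k$. Plancherel's theorem, polar coordinates and Parseval's identity give

$$
\int_{\|a\|=1}\int_{\mathbb R}G^2\,dt\,da
\ge\frac1{2\pi}\int_{Q}\frac{|\hat\psi(\|\xi\|)|^2}{\|\xi\|^{k-1}}|S(\xi)|^2\,d\xi
\ge c\sum_z\zeta_z^2\ge \frac{cp}4 .
$$

For $|t|\le2kL$ we have $|G|\le2^kW$. For $|t|>2kL$ we have $|t-a^\top z|\ge|t|/2$, so $|G|\le Cp|t|^{-k-2}\le Ct^{-2}$. The integral is thus at most $CLW^2+C$, which proves (4.1) for large $L$.

A Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of $\{0,1\}^p$. A greedy choice therefore gives at least $e^{p/8}$ subsums that differ pairwise in at least $p/4$ terms. By (4.1), any two differ by at least $c\sqrt{p/L}-1$ somewhere on the set $X$ of Lemma 2.1.

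Apply Lemma 4.1 with $\tau=c'\sqrt{p/L}$, for a small constant $c'>0$. Some subsum requires $N\ge cp/\log p$ ratios for error $\tau$. Finally choose $L=\lfloor(c'/\epsilon)^{2/(k+1)}\rfloor$. Then $\epsilon\Gamma\le\epsilon p\le\tau$ and $p\ge c\epsilon^{-2k/(k+1)}$. □

### 4.2. The separable bound

**Theorem 4.2.** *Let $n\ge4$. The following statements hold even if negative weights are allowed.*

*(i) For every $p$ there is an instance with $p$ ratios for which every $\epsilon$-reduction of the bound has size at least $(1-4\epsilon)p$.*

*(ii) For $\epsilon\le1/6$ there is an instance with $m=O(\epsilon^{-8})$ for which every $\epsilon$-reduction of the bound has size at least $\epsilon^{-2}/128$.*

*Proof.* Given subsets $S_1,\dots,S_T$ of $[p]$, define

$$
\chi=\operatorname{conv}\big\{(t,t^2,j,j^2)\ \big|\ 1\le t\le T,\ j\in S_t\cup\{0\}\big\},
$$

$$
r_i(x)=\frac{2p\,\delta_i(x)}{1+2p\,\delta_i(x)},\qquad \delta_i(x)=x_4-2ix_3+i^2 .
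$$

At the listed points $\delta_i=(j-i)^2$. Thus $0\le r_i<1$ on $\chi$, and $\Gamma\le p$.

Let $H_t=\{t\}\times\{t^2\}\times[0,p]\times[0,p^2]$. The points $(t,t^2)$ are in strictly convex position, so $H_t\cap\chi$ is the convex hull of the listed points with first coordinate $t$. Consequently

$$
\phi_i(H_t)=0\ \text{ for }i\in S_t,\qquad 1-\frac1{2p}<\phi_i(H_t)<1\ \text{ for }i\notin S_t. \tag{4.2}
$$

(i) Use all subsets of $[p]$, and consider a reduction of size $N$. Compare the rectangles belonging to $[p]$ and to the support of $w$. By (4.2), the reduced bound equals $w_0$ on both, whereas the values of $LB$ differ by at least $(p-N)/2$. Hence $(p-N)/2\le2\epsilon p$.

(ii) Let $p$ be the largest power of two not exceeding $1/(32\epsilon^2)$, and let $U$ be a Hadamard matrix of order $p$. For each row of $U$, use the set of its positive positions and the set of its negative positions. Then $\chi$ has $O(p^2)$ vertices. By the upper bound theorem it is described by $O(p^4)$ inequalities.

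For each row, subtract the vector $(\phi_i)_i$ of the first rectangle from that of the second. By (4.2), the differences form a matrix $U'$ whose entries are within $1/(2p)$ of those of $U$. Its least singular value is therefore at least $\sqrt p-1/2\ge\sqrt p/2$.

For a reduction of size $N$, the vector $y=(1-w_i)_i$ has $p-N$ entries equal to $1$. The constant $w_0$ cancels in the differences, so

$$
2\epsilon p\ge\|U'y\|_\infty\ge\frac{\|U'y\|_2}{\sqrt p}\ge\frac{\sqrt{p-N}}2 .
$$

Thus $p-N\le16\epsilon^2p^2\le p/2$, and $N\ge p/2\ge\epsilon^{-2}/128$. □

**Remark 4.1.** *Theorem 4.2 does not prevent saving linear programs. The algorithm of [22] can always be applied to the reduced objective of Theorem 3.1. For $n\ge4$, however, its node bounds may then differ substantially from the original ones, although the two objectives are uniformly close.*

### 4.3. Comparison of exponents

Table 1 lists the exponent of $1/\epsilon$ in the worst-case size, up to factors $\epsilon^{o(1)}$. For $n\ge3$, the last column refers to instances whose number of constraints is bounded by a sufficiently large fixed power of $1/\epsilon$.

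**Table 1.** Exponents of the number of ratios needed.

| $n$ | Halfspace method | Objective, lower | Objective, upper | Separable bound |
|---|---|---|---|---|
| 1 | 1 | **1** | **1** | **1** |
| 2 | 4/3 | **1** | **1** | **1** |
| 3 | 3/2 | **1** | **1** | between 1 and 2 |
| 4 | 8/5 | 1 | 4/3 | **2** |
| 5 | 5/3 | **4/3** | **4/3** | **2** |
| 6 | 12/7 | 4/3 | 3/2 | **2** |
| 9 | 9/5 | 3/2 | 8/5 | **2** |

## 5. Conclusions

Within error $\epsilon\Gamma$, a sum of linear ratios in at most three variables needs only about $1/\epsilon$ of its terms. This holds however many ratios and constraints it has, and however close its denominators come to zero. In five variables the exact worst-case exponent is $4/3$. The separable relaxation can be reduced equally well in the plane, but from four variables on it admits essentially no improvement over sampling.

We have not determined the exponent of the objective for $n=4$ or $n\ge6$, nor that of the bound for $n=3$. Our theorems concern the size of the reductions. We make no claim about the time needed to compute the weights or about practical speedups.
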